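\documentclass{llncs}

\usepackage{amsmath,amssymb,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{{\bm x}}
\newcommand{\y}{{\bm y}}
\newcommand{\p}{{\bm p}}
\newcommand{\fP}{f_{P}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\precE}{\preccurlyeq}
\newcommand{\succE}{\succcurlyeq}

\begin{document}

\title{Extending Utility Functions on Preordered Sets: A~Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let a preorder on a set $X$ have a utility representation. Chebotarev proved
that a real function on a subset of $X$ has a strictly increasing extension to
$X$ exactly when it is gap-safe increasing, and that an explicit formula turns
every $(0,1)$-valued utility into such an extension. We give a short
self-contained proof of the whole theorem, the formula included. The
decomposition of $X$ into regions and the geometric argument of the original
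proof are replaced by one comparison of a maximum with a minimum.

\medskip\noindent
{\bf Keywords:} Utility function; Preorder; Strictly increasing extension;
Gap-safe increase
\end{abstract}

\section{Introduction}

Imagine that utilities have been assigned to some of the alternatives in a
preordered set $X$. One would like to know whether the other alternatives can be
evaluated so that equivalent ones get equal values and a better one always gets
a larger value.

Chebotarev \cite[Theorem~1]{Che22} settled this question for all preorders that
have a utility representation, following his earlier work on partial
orders~\cite{Che02}. His theorem consists of a criterion, gap-safe increase, and
a formula for a class of extensions. Most of his proof goes into showing that
the formula defines a strictly increasing function. To this end, $X$ is covered
by four regions, the formula is evaluated on each of them, and points of
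different regions are compared by following a line segment in~$\R^3$ across the
borders.

In this note, we prove the same theorem without dividing $X$ into regions. The
formula has the form $f=(1-u)g+uh$, where $u$ is a utility and $g,h$ are weakly
increasing. Our observation is that $g(\x)<h(\y)$ whenever $\x\prec\y$. As $g$
is a maximum of two terms and $h$ is a minimum of two terms, this amounts to
four inequalities. Three of them hold by construction, and the fourth is the
gap-safe condition. Passing from $\x$ to $\y$ therefore moves weight from a
smaller number to a larger one, and $f$ grows. The proof, given in
Section~\ref{s:proof}, needs no lemmas and no cited results.

\section{The problem and basic definitions}

Let $\succE$ be a \emph{preorder}, that is, a reflexive and transitive relation,
on a nonempty set~$X$. We write $\x\precE\y$ for $\y\succE\x$. If $\x\precE\y$,
we write $\x\approx\y$ when $\y\precE\x$ also holds, and $\x\prec\y$ when it
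does not.

\begin{definition}
{\rm
A function $\varphi$ from a subset of $X$ to $\R\cup\{-\infty,+\infty\}$ is
\emph{weakly increasing} if $\x\precE\y$ implies $\varphi(\x)\le\varphi(\y)$ on
its domain. It is \emph{strictly increasing} if, moreover, $\x\prec\y$ implies
$\varphi(\x)<\varphi(\y)$. A \emph{utility representation} of $\succE$ is a
strictly increasing function $X\to\R$.
}
\end{definition}

Fix any $P\subseteq X$ and any $\fP\colon P\to\R$. The problem is to find a
\emph{strictly increasing extension} of $\fP$, by which we mean a utility
representation of $\succE$ that agrees with $\fP$ on~$P$.

\section{The gap-safe condition}

With the conventions $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$, put
\begin{equation}\label{e:ab}
\begin{aligned}
a(\x)&=\sup\{\fP(\p)\mid \p\in P,\ \p\precE\x\},\\
b(\x)&=\inf\{\fP(\p)\mid \p\in P,\ \p\succE\x\}.
\end{aligned}
\end{equation}
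These are the functions $f^P_{\uparrow}$ and $f_P^{\downarrow}$
of~\cite{Che22}.

\begin{definition}\label{d:gap}
{\rm
The function $\fP$ is \emph{gap-safe increasing} if

\smallskip
(G1) $\fP$ is weakly increasing;

(G2) $a(\x)<+\infty$ and $b(\x)>-\infty$ for all $\x\in X$;

(G3) $a(\x)<b(\y)$ for all $\x,\y\in X$ with $\x\prec\y$.
}
\end{definition}

\begin{remark}
This is the definition of \cite{Che22} written out. There, (G1) is combined
with (G3) on the set $\tX$ obtained from $X$ by adjoining a new least element
$\bot$ and a new greatest element~$\top$. Since $a(\bot)=-\infty$ and
$b(\top)=+\infty$, the additional pairs $\x\prec\top$ and $\bot\prec\x$ give
exactly (G2), and the pair $\bot\prec\top$ imposes nothing.
\end{remark}

\section{The extension theorem}

Given real numbers $\alpha<\beta$ and a utility representation
$u\colon X\to(0,1)$, define the following functions pointwise on~$X$:
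\begin{gather}
c=\min\{b,\beta\}-(\beta-\alpha),\qquad
d=\max\{a,\alpha\}+(\beta-\alpha),\label{e:cd}\\
g=\max\{a,c\},\qquad h=\min\{b,d\},\label{e:gh}\\
f=(1-u)\,g+u\,h.\label{e:f}
\end{gather}
Substitution gives the formula of \cite[Theorem~1]{Che22}:
\[
f=\max\bigl\{a,\,\min\{b,\beta\}-\beta+\alpha\bigr\}(1-u)
 +\min\bigl\{b,\,\max\{a,\alpha\}-\alpha+\beta\bigr\}\,u.
\]

\begin{theorem}[Chebotarev]\label{T}
Let $\succE$ be a preorder on $X$ that has a utility representation, and let
$P\subseteq X$. A function $\fP\colon P\to\R$ has a strictly increasing
extension to $X$ if and only if it is gap-safe increasing.

In that case, \eqref{e:f} is such an extension for all real $\alpha<\beta$ and
every utility representation $u\colon X\to(0,1)$.
\end{theorem}

\begin{example}\label{ex}
Take $X=\R$ with the usual order, $P=\{0\}$, $\fP(0)=0$, $\alpha=-1$, and
$\beta=1$. Then
\[
\begin{array}{c@{\qquad}c@{\qquad}c@{\qquad}c}
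      & (a,b)       & (g,h)  & f\\ \hline
\x<0  & (-\infty,0) & (-2,0) & 2u-2\\
\x=0  & (0,0)       & (0,0)  & 0\\
\x>0  & (0,+\infty) & (0,2)  & 2u
\end{array}
\]
Neither $g$ nor $h$ is strictly increasing, and $g(0)=h(0)$. Nevertheless,
$g(\x)<h(\y)$ for all $\x<\y$, which is the property used in the proof.
\end{example}

\section{Connections to earlier work}

The gap-safe condition, the formula, and Theorem~\ref{T} are due to Chebotarev.
They appear in \cite{Che02} for strict partial orders, with the term ``separably
increasing,'' and in \cite{Che22} for preorders.\footnote{The later journal
article \cite{Che23} treats the same problem. We have not been able to consult
its text, so the comparison made here is with \cite{Che02,Che22}.}
Both papers prove sufficiency in the same three stages.
\begin{enumerate}
\item The formula is reduced to a separate expression on each of four regions
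$S_1,\dots,S_4$, determined by comparing $a$ with $\alpha$, $b$ with $\beta$,
and $b-a$ with $\beta-\alpha$ \cite[Proposition~5]{Che22}. From this, $f=\fP$
on $P$ is deduced \cite[Proposition~4]{Che22}.
\item Strict increase is verified inside each region.
\item For $\x\prec\y$ in different regions, the corresponding triples $(a,b,u)$
are joined by a segment. The segment is cut at up to three border crossings, and
the inequalities for its pieces are chained together.
\end{enumerate}
The proof below drops the first and third stages and treats all pairs
$\x\prec\y$ at once. It also covers infinite values of $a$ and $b$ at no extra
cost. The segment argument needs an adjustment for these, since its endpoints
may lie outside $\R^3$; this happens for $\x=-1$ and $\y=1$ in Example~\ref{ex}.

Two ingredients are retained from \cite{Che02,Che22}. Our necessity argument is
Chebotarev's, stated directly rather than by contradiction. The final
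chain~\eqref{e:chain} is a variant of his computation on the region $S_1$, where
$g=a$ and $h=b$. What we add is inequality~\eqref{e:key}, which makes such a
computation valid on all of~$X$. Both papers mention that the formula could be
analyzed directly, but they do not carry this out, preferring to avoid
calculations and special cases with $\min$ and $\max$. With~\eqref{e:key}, no
such cases arise, because one never has to know which term attains a maximum or
a minimum. Comparing a maximum with a minimum term by term is itself a standard
device in extension problems; Ok \cite[proof of Theorem~4]{Ok23}, for instance,
uses it to extend a weakly increasing Lipschitz map by one point.

The topological theory of monotone extension goes back to Nachbin~\cite{Nac65}.
Continuous strictly increasing extensions were studied by H\"usseinov
\cite{Hus18} and, for compact $P$, by Evren and H\"usseinov~\cite{EH21}.
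According to the discussion in \cite[Section~9]{Che22}, H\"usseinov's theorem in
the discrete topology yields the criterion of Theorem~\ref{T} for separable
preorders and bounded~$\fP$. It does not concern formula~\eqref{e:f}.

\section{Conclusion}

Theorem~\ref{T} comes down to the implication
$\x\prec\y\Rightarrow g(\x)<h(\y)$. Each part of Definition~\ref{d:gap} has one
role in the proof of sufficiency: (G2) makes $f$ finite, (G1) makes it agree
with $\fP$, and (G3) makes it strictly increasing. The particular
expressions~\eqref{e:cd} matter little. The argument applies unchanged to any
weakly increasing $c,d\colon X\to\R$ that satisfy $a<d$, $c<b$, and $c<d$.

\section{Proof}\label{s:proof}

\emph{Proof of Theorem~\ref{T}. Necessity.}
Let $F$ be a strictly increasing extension of~$\fP$. Then (G1) holds, and
$a\le F\le b$ by~\eqref{e:ab}. This gives (G2), as $F$ is real-valued, and (G3),
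as $\x\prec\y$ implies $a(\x)\le F(\x)<F(\y)\le b(\y)$.

\medskip\noindent
\emph{Sufficiency.}
If $v$ is a utility representation, then $\frac12+\frac1\pi\arctan v$ is one
with values in $(0,1)$. So it is enough to prove the second statement of the
theorem. Let $\fP$ be gap-safe increasing, and let $\alpha$, $\beta$, and $u$ be
as in that statement.

By transitivity, replacing $\x$ with $\y\succE\x$ can only enlarge the first set
in~\eqref{e:ab} and shrink the second. Hence $a$ and $b$ are weakly increasing,
and so are $c,d,g,h$. By (G2), the functions $c,d$, and then $g,h,f$, are
real-valued. From~\eqref{e:cd} we have, at every point of $X$,
\begin{equation}\label{e:three}
a<d,\qquad c<b,\qquad c\le\alpha<\beta\le d.
\end{equation}

On $P$, reflexivity and (G1) give $a=b=\fP$. Thus $c<\fP<d$ there
by~\eqref{e:three}, so that $g=h=\fP$ and $f=\fP$ on~$P$.

If $\x\approx\y$, then each of the weakly increasing functions $g,h,u$ has the
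same value at $\x$ and $\y$, whence $f(\x)=f(\y)$.

Finally, let $\x\prec\y$. By (G3), $a(\x)<b(\y)$. Since $b$ and $d$ are weakly
increasing, \eqref{e:three} taken at $\x$ gives $a(\x)<d(\y)$, $c(\x)<b(\y)$,
and $c(\x)<d(\y)$. Together, these four inequalities say that
\begin{equation}\label{e:key}
g(\x)=\max\{a(\x),c(\x)\}<\min\{b(\y),d(\y)\}=h(\y).
\end{equation}
Put $s=u(\x)$ and $t=u(\y)$, so that $0<s<t<1$. Using in turn $h(\x)\le h(\y)$,
\eqref{e:key}, and $g(\x)\le g(\y)$, we obtain
\begin{equation}\label{e:chain}
f(\x)\le(1-s)\,g(\x)+s\,h(\y)<(1-t)\,g(\x)+t\,h(\y)\le f(\y).
\end{equation}
Therefore, $f$ is a strictly increasing extension of~$\fP$.
\qed

\end{document}
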